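\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Min}{minimize}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Linear Convergence of the Proximal Incremental Aggregated Gradient Method under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang proved in 2017 that, under quadratic growth, the proximal incremental aggregated gradient (PIAG) method converges linearly both in function value and in distance to the solution set. His proof and its later variants pass through a lemma on recursions with delayed terms. We give a short, self-contained proof in which the delays are handled by the triangle inequality in one weighted Euclidean norm. It yields the same rates and constants, and it also covers slightly larger step-sizes.
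\end{abstract}

\section{Introduction}
Many problems in learning and in distributed computation have the form
\begin{equation}\label{model}
\Min_{x\in\RR^d}\ \Phi(x)\triangleq\sum_{n=1}^N f_n(x)+h(x),
\end{equation}
where the $f_n$ are smooth and convex and $h$ is a convex regularizer. When $N$ is large, it pays to reuse old gradients of the components. Given a step-size $\alpha>0$ and integer delays $\tau_k^n\geq0$, the proximal incremental aggregated gradient (PIAG) method computes, for $k\geq0$,
\begin{equation}\label{piag}
g_k=\sum_{n=1}^N\nabla f_n(x_{k-\tau_k^n}),\qquad
x_{k+1}=\arg\min_x\Big\{h(x)+\langle g_k,x-x_k\rangle+\frac1{2\alpha}\|x-x_k\|^2\Big\},
\end{equation}
with the usual convention $x_j=x_0$ for $j<0$. Without delays this is the proximal gradient method. Our purpose is to simplify the proof of the linear convergence theorem for \eqref{piag} given by Zhang \cite[Theorem 1]{Z}.

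\subsection{Related work}
For strongly convex problems, linear convergence of PIAG is due to Vanli, G\"urb\"uzbalaban and Ozdaglar \cite{V1,V2} and to Aytekin, Feyzmahdavian and Johansson \cite{AFJ}. The argument of \cite{AFJ} applies Jensen's inequality to the delay error at each iteration, in order to reach a recursion
\begin{equation}\label{old}
V_{k+1}\leq aV_k-bw_k+c\sum_{j=k-\tau}^k w_j .
\end{equation}
A separate lemma, proved by regrouping a weighted double sum, gives a condition on $a,b,c,\tau$ under which $V_k\leq a^kV_0$. That condition is then solved for $\alpha$.

Zhang \cite{Z} replaced strong convexity by quadratic growth, by finding a Lyapunov function that satisfies \eqref{old}. The extension to Bregman distances by Zhang, Dai, Guo and Peng \cite{ZDGP} rests on the same lemma. Feyzmahdavian and Johansson \cite{FJ} generalized the lemma and obtained an iteration complexity that is linear in the delay bound. For $h=0$, Zhu, Heath and Mitra \cite{ZHM} recently gave a short proof of linear convergence under strong convexity, using a Lyapunov function that stores a weighted window of past gradients.

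\subsection{Main contribution}
We prove Zhang's theorem without the recursion \eqref{old}, its lemma, or any auxiliary parameter to be tuned. Iteration $k$ gains $s_k^2$, where $s_k$ is the length of the step, and loses at most $\alpha Lr_k^2$, where $r_k$ is the total length of the last $\tau+1$ steps. We never expand $r_k^2$. The sequence $r$ is a sum of $\tau+1$ shifts of the sequence $s$, so the triangle inequality bounds the total loss by the total gain. The step-size restriction is read off from the norms of the shifts.

The other ingredients are inherited. The function $\Psi$ below is from \cite{Z}. Lemma 1 is the usual proximal gradient estimate \cite[Lemma 2.3]{BT} in the delayed form of \cite{AFJ,Z}, stopped before the use of Jensen's inequality. Telescoping with geometric weights also occurs inside the proof of the lemma in \cite{AFJ}.

Treating a delay as a bounded operator on sequences is the small-gain idea of control theory \cite{KL,FS}, where exponential weights are a standard way to obtain rates \cite{BLR}. For related arguments in optimization, see \cite{NOS} on gradient tracking and \cite{GRAB} on momentum with a fixed delay. We have not seen this approach applied to Zhang's theorem. No result from any of these papers is assumed below.

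\section{Assumptions}
We work in the setting of \cite{Z}.
\begin{itemize}
\item[A1.] Every $f_n:\RR^d\to\RR$ is convex and has an $L_n$-Lipschitz gradient. We write $L=\sum_{n=1}^NL_n>0$.
\item[A2.] The function $h:\RR^d\to(-\infty,\infty]$ is proper, closed and convex.
\item[A3.] There is an integer $\tau\geq0$ such that $0\leq\tau_k^n\leq\tau$ for all $k$ and $n$.
\item[A4.] The function $\Phi$ attains its minimum $\Phi^*$ on a nonempty set $\cX$, and for some $\beta>0$,
$$\Phi(x)-\Phi^*\geq\frac\beta2\dist^2(x,\cX)\qquad\text{for all }x\in\RR^d.$$
\end{itemize}
In \cite{Z}, $h$ is also assumed to be subdifferentiable throughout its domain; this will not be needed. The set $\cX$ is closed by A1 and A2, so nearest points in $\cX$ exist.

\section{Main results}
Let $\{x_k\}$ be generated by \eqref{piag}, and define
$$\Psi(x)\triangleq\Phi(x)-\Phi^*+\frac1{2\alpha}\dist^2(x,\cX).$$
We abbreviate
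$$d_k=\dist(x_k,\cX),\qquad s_k=\|x_{k+1}-x_k\|,\qquad r_k=s_k+s_{k-1}+\dots+s_{k-\tau},$$
so that $s_k=0$ for $k<0$. The effect of one iteration is as follows.

\begin{lemma}
Under A1--A4, for every $k\geq0$,
\begin{equation}\label{step}
2\alpha\Psi(x_{k+1})\leq d_k^2+\alpha Lr_k^2-s_k^2 .
\end{equation}
\end{lemma}

We now state Zhang's theorem. The factor $q^{-1}$ is written $1-\frac{\alpha\beta}{1+\alpha\beta}$ in \cite{Z}.

\begin{theorem}
Assume A1--A4, put $q=1+\alpha\beta$ and $\eta=L/\beta$, and let
$$0<\alpha\leq\alpha_0\triangleq\frac1\beta\left[\Big(1+\frac{\beta}{L(\tau+1)}\Big)^{\frac1{\tau+1}}-1\right].$$
Then, for every $k\geq0$,
\begin{equation}\label{res1}
\Psi(x_k)\leq q^{-k}\Psi(x_0),
\end{equation}
and consequently
\begin{equation}\label{res2}
\Phi(x_k)-\Phi^*\leq q^{-k}\Psi(x_0),\qquad
d_k^2\leq\frac{2\alpha}{1+\alpha\beta}\,q^{-k}\Psi(x_0).
\end{equation}
For $\alpha=\alpha_0$ we have
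\begin{equation}\label{res3}
\Psi(x_k)\leq\Big(1-\frac1{(\tau+1)\big((\tau+1)\eta+1\big)}\Big)^k\Psi(x_0),
\end{equation}
and hence, when $\eta\geq1$,
\begin{equation}\label{res4}
\Psi(x_k)\leq\Big(1-\frac1{(\tau+1)(\tau+2)\eta}\Big)^k\Psi(x_0).
\end{equation}
\end{theorem}

We add three remarks, none of which is used in the proof.
\begin{itemize}
\item The condition $\eta\geq1$ is absent from the statement in \cite{Z}, but it is invoked in the proof there, and \eqref{res4} can fail without it. For example, take $d=N=1$, $\tau=0$, $f_1(x)=x^2/2$ and $h(x)=3x^2/2$, with $L=1$ and $\beta=4$. Then \eqref{res4} would give $\Psi(x_1)\leq-\Psi(x_0)<0$ for $x_0\neq0$. The bound \eqref{res3}, valid for all $\eta>0$, appears in \cite[Theorem 4.2]{ZDGP}.

\item The proof gives $2\alpha\Psi(x_k)\leq q^{1-k}d_0^2$ for $k\geq1$, which is informative even when $h(x_0)=\infty$. It follows that $d_k^2\leq q^{-k}d_0^2$. This is the conclusion of \cite[Theorem 1]{AFJ}, with the same constant, under quadratic growth alone.

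\item For \eqref{res1} and \eqref{res2}, the proof only requires
$$\alpha L\Big(\sum_{i=0}^{\tau}q^{i/2}\Big)^2\leq1 .$$
If $\tau\geq1$, the Cauchy--Schwarz inequality in \eqref{size} below is strict, so some step-sizes beyond $\alpha_0$ are admissible. The gain is modest: the condition still forces $\alpha L(\tau+1)^2\leq1$, so it does not give the linear dependence on $\tau$ obtained in \cite{FJ}.
\end{itemize}

\section{Proofs}
\subsection{Proof of Lemma 1}
Let $p$ be a point of $\cX$ nearest to $x_k$. Each delayed point $z_n=x_{k-\tau_k^n}$ lies within distance $r_k$ of $x_{k+1}$. Linearize $f_n$ at $z_n$, bounding $f_n(x_{k+1})$ from above by smoothness and $f_n(p)$ from below by convexity:
$$f_n(x_{k+1})-f_n(p)\leq\langle\nabla f_n(z_n),x_{k+1}-p\rangle+\frac{L_n}2r_k^2 .$$
The optimality condition in \eqref{piag} is $\frac1\alpha(x_k-x_{k+1})-g_k\in\partial h(x_{k+1})$, so
$$h(x_{k+1})-h(p)\leq\Big\langle\frac1\alpha(x_k-x_{k+1})-g_k,\;x_{k+1}-p\Big\rangle .$$
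When we add these $N+1$ inequalities, the gradients cancel and leave
\begin{align*}
2\alpha\big(\Phi(x_{k+1})-\Phi^*\big)&\leq2\langle x_k-x_{k+1},x_{k+1}-p\rangle+\alpha Lr_k^2\\
&=d_k^2-s_k^2-\|x_{k+1}-p\|^2+\alpha Lr_k^2 .
\end{align*}
Since $\|x_{k+1}-p\|\geq d_{k+1}$, this proves \eqref{step}.\qed

\subsection{Proof of Theorem 1}
Fix $K\geq1$, and measure sequences by the weighted Euclidean norm of their first $K$ terms, $\|u\|_K^2=\sum_{k=0}^{K-1}q^ku_k^2$. Assumption A4 says that
\begin{equation}\label{growth}
q\,d_k^2\leq2\alpha\Psi(x_k).
\end{equation}
Multiply \eqref{step} by $q^k$ and add over $0\leq k<K$. By \eqref{growth}, each term $q^kd_k^2$ with $k\geq1$ is at most the left side of the preceding inequality. The sum therefore telescopes to
\begin{equation}\label{total}
2\alpha q^{K-1}\Psi(x_K)\leq d_0^2+\alpha L\|r\|_K^2-\|s\|_K^2 .
\end{equation}
Because $s$ vanishes at negative indices, its shift $(s_{k-i})_k$ has norm at most $q^{i/2}\|s\|_K$. The sequence $r$ is the sum of these shifts for $0\leq i\leq\tau$, so the triangle inequality gives
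$$\|r\|_K\leq\Big(\sum_{i=0}^\tau q^{i/2}\Big)\|s\|_K .$$
By the Cauchy--Schwarz inequality and $\alpha\leq\alpha_0$,
\begin{equation}\label{size}
\Big(\sum_{i=0}^\tau q^{i/2}\Big)^2\leq(\tau+1)\frac{q^{\tau+1}-1}{\alpha\beta}\leq\frac1{\alpha L}.
\end{equation}
Thus the right side of \eqref{total} is at most $d_0^2\leq2\alpha q^{-1}\Psi(x_0)$, which proves \eqref{res1}.

The bounds \eqref{res2} follow from \eqref{res1} by the definition of $\Psi$ and by \eqref{growth}. If $\alpha=\alpha_0$, Bernoulli's inequality gives
$$q^{-1}=\Big(1-\frac1{(\tau+1)\eta+1}\Big)^{\frac1{\tau+1}}\leq1-\frac1{(\tau+1)\big((\tau+1)\eta+1\big)},$$
which proves \eqref{res3}. Finally, $(\tau+1)\eta+1\leq(\tau+2)\eta$ when $\eta\geq1$, and \eqref{res4} follows.\qed

\begin{thebibliography}{99}
\bibitem{AFJ} A.~Aytekin, H.~R. Feyzmahdavian, and M.~Johansson. Analysis and implementation of an asynchronous optimization algorithm for the parameter server. arXiv:1610.05507, 2016.

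\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2(1):183--202, 2009.

\bibitem{BLR} R.~Boczar, L.~Lessard, and B.~Recht. Exponential convergence bounds using integral quadratic constraints. In \emph{IEEE Conference on Decision and Control}, 2015. arXiv:1503.07222.

\bibitem{FJ} H.~R. Feyzmahdavian and M.~Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2109.04522.

\bibitem{FS} E.~Fridman and U.~Shaked. Input--output approach to stability and $L_2$-gain analysis of systems with time-varying delays. \emph{Systems Control Lett.}, 55:1041--1053, 2006.

\bibitem{GRAB} M.~G\"urb\"uzbalaban, M.~H. Rafi, N.~S. Aybat, and W.~U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

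\bibitem{KL} C.-Y. Kao and B.~Lincoln. Simple stability criteria for systems with time-varying delays. \emph{Automatica}, 40(8):1429--1434, 2004.

\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.}, 27(4):2597--2633, 2017.

\bibitem{V1} N.~D. Vanli, M.~G\"urb\"uzbalaban, and A.~Ozdaglar. Global convergence rate of proximal incremental aggregated gradient methods. arXiv:1608.01713, 2016.

\bibitem{V2} N.~D. Vanli, M.~G\"urb\"uzbalaban, and A.~Ozdaglar. A stronger convergence result on the proximal incremental aggregated gradient method. arXiv:1611.08022, 2016.

\bibitem{Z} H.~Zhang. Linear convergence of the proximal incremental aggregated gradient method under quadratic growth condition. arXiv:1702.08166, 2017.

\bibitem{ZDGP} H.~Zhang, Y.-H. Dai, L.~Guo, and W.~Peng. Proximal-like incremental aggregated gradient method with linear convergence under Bregman distance growth conditions. \emph{Math. Oper. Res.}, 46(1), 2021. Theorem numbers refer to arXiv:1711.01136.

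\bibitem{ZHM} F.~Zhu, R.~W. Heath Jr., and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
\end{thebibliography}

\end{document}
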